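# Fast Mixing and Hardness for Tempered Dual Volume Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tempered dual volume sampling selects $k\ge n$ columns of an $n\times m$ matrix $A$ with probability proportional to $\det(A_SA_S^\top)^p$. Li, Jegelka and Sra proved that the exchange chain mixes fast at $p=1$. They left open the range $p>1$, in which the chain approaches Fedorov's method for experimental design. We prove that the chain mixes in polynomial time, for every matrix $A$, whenever
$$\mathrm{polylog}(m)\le p\le (k/n)^2/\mathrm{polylog}(m).$$
Both ends of this window are necessary up to polylogarithmic factors. Sampling is NP-hard at $p=O((k/n)^2)$. It is also NP-hard for $p$ between a large constant and order $\log^2 m$, even when $k/n$ is polynomially large. Thus lowering the temperature makes the problem hard, then tractable, then hard again. The main tool is a Poincaré inequality for log-determinant measures whose interactions have large operator norm.

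## 1 Introduction

In D-optimal experimental design, one selects a set $S$ of $k$ columns of $A\in\mathbb R^{n\times m}$ to make $\det(A_SA_S^\top)$ large. The associated Gibbs distributions are
$$P_p(S;A)\propto\det(A_SA_S^\top)^p,\qquad |S|=k .$$
The case $p=1$ is the *dual volume sampling* (DVS) of Avron and Boutsidis [5]. Li, Jegelka and Sra [15] showed that DVS is strongly Rayleigh, and deduced that the Metropolis exchange chain mixes fast. They also observed that this chain becomes Fedorov's exchange method as the temperature $1/p$ tends to zero. Their experiments found that $p>1$ can give better designs, and they left this range for future work.

Large constant powers of determinantal distributions are hard to sample [19], which suggests that little can be proved at low temperature. We show that DVS behaves differently when $k$ is much larger than $n$.

**Contributions.**

- We prove polynomial mixing of the exchange chain for $\log^C m\le p\le (k/n)^2/\log^C m$ (Theorem 1). There is no assumption on the conditioning, coherence or leverage scores of $A$, and no warm start is needed.
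- We prove NP-hardness on both sides of this window (Theorem 9).

### 1.1 Connections and implications

**Powers of determinants.** The range $0<p\le1$ is covered by the theory of log-concave polynomials [3]. Mariet, Sra and Jegelka [17] treat other powers, with mixing bounds that depend on the spectrum of the input. Ohsaka [19] proves hardness for large constant powers of determinantal point processes. To our knowledge, no polynomial-time sampler was known for arbitrary $A$ and unbounded $p$.

**Experimental design.** Fedorov's method is known to find near-optimal designs when $k\gg n$ [14, 16]. We do not improve those approximation ratios. Our results concern the whole distribution produced by the randomized method, and locate the temperature below which no efficient algorithm can reach equilibrium.

**Repulsive spin systems.** Heuristically, columns of leverage $\ell\approx n/k$ interact in pairs with strength at most $p\ell^2$, while the interaction matrix has norm about $p\ell$. Criteria based on that norm, such as [11], therefore stop near $p=k/n$. The closest results beyond such criteria concern Ising models. Mikulincer and Sohn [18] allow one large negative eigenvalue, and Guo, Spielman and Zhang [12] require $\lambda_{\max}(\tanh J)<1$. As in [18], we aim for a $1+o(1)$ bound on the correlation matrix. Our interaction, however, has unbounded rank and is not quadratic.

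**Notation.** The columns of $A$ are $a_j$, and sets are identified with vectors $x\in\{0,1\}^m$. We write $\nabla_j f=f|_{x_j=1}-f|_{x_j=0}$, and $\mathrm{Var}_j$ for the variance given all coordinates but the $j$th. For matrices, $\|\cdot\|$ is the operator norm.

Put $L=\log m$. We write $u\lesssim v$ if $u\le L^{O(1)}v$, with an absolute exponent that is independent of the constants $C,C_1$ below. The letter $\eta$ denotes any quantity that is $m^{-\omega(1)}$ uniformly in the instance. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $\eta$.

We use two facts without comment. All quantities that we integrate have polynomially bounded moments, so exceptional events contribute $\eta$. By Markov's inequality, an event that holds w.o.p. also has, w.o.p., conditional probability $1-\eta$.

## 2 Polynomial-time Tempered Sampling

The *exchange chain* stays put with probability $1/2$. Otherwise it picks $i\in S$ and $j\notin S$ uniformly, and moves to $S'=S-i+j$ with probability $\min\{1,P_p(S';A)/P_p(S;A)\}$.

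**Theorem 1 (Mixing time).** *There is an absolute constant $C$ with the following property. Let $A\in\mathbb R^{n\times m}$ have rank $n$, let $n\le k<m$ and $m\ge3$, and suppose*
$$\log^C m\le p\le (k/n)^2/\log^C m .$$
*From any $S_0$ with $P_p(S_0;A)>0$, the exchange chain is within total variation distance $\varepsilon$ of $P_p(\cdot;A)$ after $m^C(\log P_p(S_0;A)^{-1}+\log\varepsilon^{-1})$ steps.*

This section derives Theorem 1 from a statement about regularized measures on the cube, which is proved in Section 3.

### 2.1 Regularized models

Fix a large absolute constant $C_1$, and set
$$R=\lceil L^2\rceil,\qquad \kappa=L^{-C_1},\qquad \ell=\max\{8n/k,\ L^2/p\},\qquad \delta=p\ell^2 .$$
The hypothesis of Theorem 1 forces $L^C\le m$. By taking $C\ge 3C_1+4$ large, we may therefore assume that $m$ is large and that
$$p\ell\ge L^2,\qquad 1/m\le\ell\le\delta\le\kappa^3,\qquad p\le m^2 .$$

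For $M\succeq I$ define
$$F(M)=-\log\det M+\sum_{r=1}^R \frac{\operatorname{tr}M^{-r}}{r}.$$
This truncates the series for $-\log\det(M-I)$, and each of its terms is convex.

A *model* is a measure $\nu\propto e^{-V}$ on $\{0,1\}^N$, with $N\le m$ sites, where
$$V(x)=pF(M(x))+\tfrac12x^\top Qx-h^\top x,\qquad M(x)=M_0+\sum_j x_j\tilde a_j\tilde a_j^\top .$$
Here $M_0\succeq I$, $|\tilde a_j|^2\le\ell$, $Q\succeq0$, and $h$ is arbitrary. Let $\mathcal M(N,\kappa')$ be the class of models with at most $N$ sites and $\max_jQ_{jj}\le\kappa'$. It is closed under changing $h$ and under *pinning*, that is, conditioning on coordinates.

For a model, put
$$\rho=\mathbb Ex,\qquad D_j=\rho_j(1-\rho_j),\qquad \bar M=M(\rho),\qquad \Delta=\bar M^{-1/2}M(x)\bar M^{-1/2}-I .$$
The log-odds of $x_j$ given the other sites are $\phi_j=-\nabla_jV$. Put $\bar\phi_j=-\partial_jV(\rho)$. Let $\pi$ be the product measure with log-odds $\bar\phi_j$, and denote its means by $\pi_j$ and its variances by $\bar D_j$.

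**Theorem 2 (Poincaré inequality).** *Every $\nu\in\mathcal M(m,\kappa)$ satisfies*
$$\mathrm{Var} f\le2\sum_j\mathbb E\,\mathrm{Var}_jf\quad\text{for all }f.\tag{1}$$
*Moreover, w.o.p. $\|\Delta\|\lesssim\sqrt\ell$ and*
$$|\phi_j-\bar\phi_j|\lesssim\sqrt{\delta+Q_{jj}}\quad\text{for all }j.\tag{2}$$

### 2.2 Reduction to a model

For the rest of this section, $A$ is any matrix with $n$ rows and $N$ columns, where $k<N\le m$. Fix $\lambda>0$, put $w(S)=\det(\lambda I+A_SA_S^\top)^p$, and let $\mu\propto w$ on $k$-sets. All bounds are uniform in $A$ and $\lambda$.

**Lemma 3.** *There is a model $\nu$ with $Q=0$ and $\nu(|x|=k)\ge m^{-4}$ such that $\nu_k=\nu(\cdot\mid |x|=k)$ is within total variation distance $\eta$ of $\mu$.*

*Proof.* We cap leverage scores by reweighting, in the spirit of [8]. For $\lambda I\preceq\Gamma\preceq\lambda I+AA^\top$, define
$$s_j=\min\Big\{1,\frac{\ell}{a_j^\top\Gamma^{-1}a_j}\Big\},\qquad X(x)=\lambda I+\sum_j(1-s_j+s_jx_j)a_ja_j^\top .$$
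Consider the model with $M(x)=I+\Gamma^{-1/2}X(x)\Gamma^{-1/2}$, so that $\tilde a_j=\sqrt{s_j}\,\Gamma^{-1/2}a_j$. Take $Q=0$ and $h=-\theta\mathbf 1$, where $\theta$ is the unique value giving $\mathbb E|x|=k$.

The map $\Gamma\mapsto\mathbb EX(x)$ is a continuous self-map of a compact convex set, so it has a fixed point. At the fixed point $\bar M=2I$, and hence
$$\bar\phi_j=p(1-2^{-R-1})|\tilde a_j|^2-\theta,\qquad \sum_j\rho_j|\tilde a_j|^2\le n .$$

Suppose $\theta\ge p\ell/2$. By (2), every $j$ with $|\tilde a_j|^2\le\ell/4$ has $\rho_j\le\eta$. The other $\rho_j$ sum to at most $4n/\ell\le k/2$, contradicting $\mathbb E|x|=k$. So $\theta<p\ell/2$. A column with $s_j<1$ has $|\tilde a_j|^2=\ell$, hence $\bar\phi_j\ge L^2/4$, and it is selected w.o.p.

We always have $X(x)\succeq\lambda I+A_SA_S^\top$, with equality when all those columns are selected. Also
$$-F(M)-\log\det(M-I)=\sum_{r>R}\frac{\operatorname{tr}M^{-r}}r\ge0 .$$
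This sum is $\eta$ w.o.p., because $M(x)\succeq\frac32I$ w.o.p. Thus $w(x)e^{pF(M(x))}/(\det\Gamma)^p$ is at most $1$ everywhere and at least $1-\eta$ w.o.p. The total variation bound follows once $\nu(|x|=k)\ge m^{-4}$.

Since $\mathbb E|x|=k$, each of the events $|x|\ge k$ and $|x|\le k$ has probability at least $1/(m+1)$. Applying (1) to the indicator of the first shows that the product of these probabilities is at most $(2m+1)\nu(|x|=k)$. ∎

### 2.3 From single-site updates to exchanges

For a weight function $w$, define
$$\mathcal E_w(f)=\sum_{\{S,S'\}}\min\{w(S),w(S')\}\,(f(S)-f(S'))^2,$$
where the sum is over pairs of $k$-sets that differ by one exchange. Anari, Oveis Gharan and Rezaei [4] proved that $\mathrm{Var}f\le m^{O(1)}\mathcal E(f)$ for every homogeneous strongly Rayleigh measure on at most $m$ elements. We need this only for product measures conditioned on their sum.

**Lemma 4.** *If $0\le f\le1$, then $\mathrm{Var}_\mu f\le m^{O(1)}\mathcal E_\mu(f)+\eta$.*

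*Proof.* Call a quantity *small* if it obeys a bound of this form. Take $\nu$ from Lemma 3 and put $\sigma^2=L^4/\kappa$. Partition the sites into blocks $T_1,\dots,T_b$ such that each block has $\sum_j\bar D_j\le3\sigma^2$ and, unless $b=1$, also $\sum_j\bar D_j\ge\sigma^2$.

*Blocks are nearly independent.* For $T=T_1\cup T_i$, let $\nu^T=\nu_{T^c}\otimes\pi_T$. We claim that every event $\mathcal B$ satisfies
$$\nu(\mathcal B)\le2\nu^T(\mathcal B)+\eta,\qquad \nu^T(\mathcal B)\le2\nu(\mathcal B)+\eta .\tag{3}$$
Sample $\nu$ by drawing $x_{T^c}$ and then the sites of $T$ one at a time. Clip each conditional log-odds to $\bar\phi_j\pm\epsilon_0$, where $\epsilon_0\lesssim\sqrt\delta$ is the bound in (2). This changes the law by $\eta$.

In the log-likelihood ratio of the clipped law to $\nu^T$, site $j$ contributes $O(\epsilon_0)$ if it takes its less likely value under $\pi$, and $O(\epsilon_0\bar D_j)$ otherwise. Under either law, Chernoff's bound shows that w.o.p. only $O(\sigma^2)$ sites are of the first kind. Since $\epsilon_0\sigma^2=o(1)$, we obtain (3).

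Let $f_i=\mathbb E_{\nu^T}[f\mid x_{T^c},|x|=k]$, with value $0$ if the conditioning is impossible. This is a function on the whole cube that depends only on $x_{T^c}$. By (3), [4] and Lemma 3,
$$\mathbb E_\nu[\mathbf 1_{|x|=k}(f-f_i)^2]\ \text{ is small}.\tag{4}$$
If $b=1$, then $f_1$ is constant and we are done. Assume $b>1$.

*The first block absorbs changes of cardinality.* Let $\psi(r)=\pi(|x_{T_1}|=r)$, and put
$$c^+=\sum_{j\in T_1}(1-x_j)\pi_j,\qquad c^-=\sum_{j\in T_1}x_j(1-\pi_j).$$
Detailed balance gives $\mathbb E_\pi[c^+;|x_{T_1}|=r]=\mathbb E_\pi[c^-;|x_{T_1}|=r+1]$. By Bernstein's inequality, both $c^\pm$ are w.o.p. within a factor $1\pm L/\sigma$ of their common mean. Hence $\psi(r\pm1)\le(1+3L/\sigma)\psi(r)+\eta$. Iterating and using (3), every $\Phi(x_{T_1^c})\in[0,1]$ satisfies
$$\mathbb E_\nu[\mathbf 1_{|x|=k+s}\Phi]\le O(1)\,\mathbb E_\nu[\mathbf 1_{|x|=k}\Phi]+\eta\qquad\text{for }|s|\le\sigma/L=L/\sqrt\kappa .\tag{5}$$

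*Softening the constraint.* The measure $\nu^*\propto\nu\, e^{-\kappa(|x|-k)^2/2}$ belongs to $\mathcal M(m,\kappa)$, and its normalizing constant lies in $[m^{-4},1]$. By (4), and by (5) with $\Phi=(f_1-f_i)^2$, the quantity $\mathbb E_{\nu^*}(f_1-f_i)^2$ is small. It bounds $\mathbb E_{\nu^*}\mathrm{Var}_jf_1$ for $j\in T_i$, because $f_i$ does not depend on $x_j$.

By (1), $\mathrm{Var}_{\nu^*}f_1$ is small. Now use $\nu_k\le m^4\nu^*$, (4) and Lemma 3. ∎

### 2.4 From balanced cuts to all cuts

Lemma 4 does not by itself exclude traps of tiny probability. However, it holds for every matrix, and we can make a trap visible by shrinking a column.

**Lemma 5.** *If $w(\mathcal B)\le w(\mathcal B^c)$, then $w(\mathcal B)\le m^{O(1)}\mathcal E_w(\mathbf 1_{\mathcal B})$.*

*Proof.* By Lemma 4 there is $\Lambda=m^{O(1)}$ such that $w(\mathcal B)\le\Lambda\mathcal E_w(\mathbf 1_{\mathcal B})$ whenever $1/(2m)\le\mu(\mathcal B)\le1/2$. We prove the lemma with constant $m\Lambda$ by induction on $r=N-k$. The case $r=0$ is trivial.

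Write $\mathcal E=\mathcal E_w(\mathbf 1_{\mathcal B})$. Let $\mathcal B_j$ and $\mathcal C_j$ consist of the sets in $\mathcal B$ and $\mathcal B^c$ that avoid column $j$. Let $\mathcal E_j$ be the part of $\mathcal E$ coming from pairs that avoid $j$. Then
$$\sum_jw(\mathcal B_j)=r\,w(\mathcal B),\qquad\sum_j\mathcal E_j=(r-1)\mathcal E .$$
If $w(\mathcal B_j)\le w(\mathcal C_j)$, induction gives $w(\mathcal B_j)\le m\Lambda\mathcal E_j$.

Otherwise, replace $a_j$ by $ta_j$ with $t\in[0,1]$. The new weights satisfy $w_t\le w$, with equality on sets that avoid $j$. Adding a column never decreases the determinant. So at $t=0$, the sets containing $j$ weigh at most $k$ times as much as those avoiding it, and $\mu_0(\mathcal B)\ge1/(2m)$. By continuity, some $t$ has $1/(2m)\le\mu_t(\mathcal B)\le1/2$. For this $t$,
$$w(\mathcal B_j)\le w_t(\mathcal B)\le\Lambda\mathcal E_{w_t}(\mathbf 1_{\mathcal B})\le\Lambda\mathcal E .$$
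Summing over $j$ gives $r\,w(\mathcal B)\le m\Lambda(r-1)\mathcal E+m\Lambda\mathcal E$. ∎

*Proof of Theorem 1.* Let $\lambda\to0$ in Lemma 5. The stationary flow along an exchange is $\min\{P_p(S),P_p(S')\}/(2k(m-k))$, so the chain has conductance $m^{-O(1)}$ on its support. A lazy reversible chain with conductance $\varphi$ mixes from $S_0$ in $O(\varphi^{-2}\log(1/(\varepsilon P_p(S_0))))$ steps [22]. ∎

**Initialization.** Greedy selection finds $n$ columns whose volume is within a factor $n!$ of the maximum [7]. Complete them arbitrarily to $S_0$. The Cauchy–Binet formula gives $\log P_p(S_0;A)^{-1}\le(k+3pn)\log m$. The number of steps is then polynomial in $m$, whatever the entries of $A$.

## 3 Screening and the Poincaré Inequality

We now prove Theorem 2. The mechanism is screening: when one column is added, the others rearrange and cancel most of its effect.

### 3.1 Derivatives

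Put $b_j=\bar M^{-1/2}\tilde a_j$ and $B_j=b_jb_j^\top$. Then
$$\Delta=\sum_j(x_j-\rho_j)B_j,\qquad|b_j|^2\le\ell,\qquad\sum_j\rho_jB_j\preceq I .$$
By Cauchy's formula, $F(M)=-\int\log\det(M-zI)\,d\gamma(z)$, where $d\gamma=\sum_{r=0}^Rz^{-r}\frac{dz}{2\pi iz}$ on the circle $|z|=1-1/R$. The measure $\gamma$ has total variation at most $8R$. Writing $G_z(\Delta)=(I-z\bar M^{-1}+\Delta)^{-1}$, we get
$$\begin{aligned}-\partial_jV&=h_j-(Qx)_j+p\int b_j^\top G_z(\Delta)b_j\,d\gamma,\\ \partial_i\partial_jV&=Q_{ij}+p\int(b_i^\top G_z(\Delta)b_j)^2\,d\gamma .\end{aligned}\tag{6}$$
Here $\|G_z(0)\|\le R$, and $|b_i^\top G_z(\Delta)b_j|\le R\ell$ throughout $[0,1]^N$.

Let $K=K_\nu$ be the Hessian of $V$ at $\rho$. Convexity of the terms of $F$, together with (6), gives
$$p\Big\|\sum_jy_jB_j\Big\|_F^2\le y^\top(K-Q)y\le8R^3p\Big\|\sum_jy_jB_j\Big\|_F^2 .\tag{7}$$
Suppose $\nu'$ arises from $\nu$ by pinning, changing $h$, or adding a positive semidefinite matrix to $Q$. Then (7) shows that
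$$\bar M_{\nu'}\preceq2\bar M_\nu\quad\Longrightarrow\quad K_\nu\preceq32R^3K_{\nu'}\ \text{ on the free sites}.\tag{8}$$

**Lemma 6 (Concentration).** *If a model satisfies (1), then $\|\Delta\|\lesssim\sqrt\ell$ w.o.p.*

The proof is in Appendix A.

### 3.2 Induction on the number of sites

Let $\chi(\nu)=\|K^{1/2}\mathrm{Cov}_\nu K^{1/2}\|$, and let $\mathrm{Cor}_\nu$ be the correlation matrix of $x$. We call a model

- *tame* if (1) holds and $\chi(\nu)\le300R^3$;
- *sharp* if $\|\mathrm{Cor}_\nu\|\le1+L^{-2}$ and $\chi(\nu)\le2$.

Put $\tau=L^{-16}$ and let $\kappa\le\kappa'\le2\kappa$.

**Lemma 7 (Doubling).** *Let $N\ge2$. If all models in $\mathcal M(N,\kappa')$ are sharp, then all models in $\mathcal M(2N,\kappa')$ are tame.*

*Proof.* For a measure of full support on $r$ sites, the second eigenvalue of the local walk is $\varrho=(\|\mathrm{Cor}\|-1)/(r-1)$ [2]. Oppenheim's trickle-down theorem [20] states that if $r\ge3$ and all one-site pinnings have $\varrho\le\varrho_0<1$, then the measure has $\varrho\le\varrho_0/(1-\varrho_0)$. Applying it at most $N$ times gives $\|\mathrm{Cor}\|\le1+4L^{-2}$ throughout $\mathcal M(2N,\kappa')$.

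We continue with the local-to-global argument of [1, 6]. Every $f$ satisfies $\sum_j\mathrm{Var}\,\mathbb E[f\mid x_j]\le\|\mathrm{Cor}\|\,\mathrm{Var}f$. Take a model on $N'\le2N$ sites, and reveal random sites until $s$ remain. The expected fraction of the variance that survives is at least
$$\prod_{r=s+1}^{N'}\Big(1-\frac{1+4L^{-2}}r\Big)\ge\frac s{2N'} .$$
The case $s=1$ is (1).

If $N'>N$, the case $s=N$ gives $\mathrm{Cov}_\nu\preceq4\,\mathbb E\,\mathrm{Cov}_{\nu'}$, where $\nu'$ is the random pinned model. By Lemma 6, $\bar M_{\nu'}\preceq2\bar M_\nu$ w.o.p. Hence (8) gives $\chi(\nu)\le256R^3+\eta$. ∎

**Proposition 8 (Screening).** *If all models in $\mathcal M(N,(1+4\tau)\kappa')$ are tame, then all models in $\mathcal M(N,\kappa')$ are sharp and satisfy (2).*

*Proof of Theorem 2.* Models in $\mathcal M(2,2\kappa)$ are sharp, because all second derivatives of $V$ are $O(\kappa)$. Alternate Lemma 7 and Proposition 8. Each round doubles the number of sites and divides $\kappa'$ by $1+4\tau$. After $\lceil\log_2m\rceil$ rounds we still have $\kappa'\ge\kappa$. The definitions of tame and sharp contain no error terms, so the errors $\eta$ do not accumulate. Lemma 6 gives the bound on $\Delta$. ∎

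### 3.3 Proof of Proposition 8

**Step 1: a noisy observation.** Let $\nu\in\mathcal M(N,\kappa')$, let $v_j$ be the columns of $K^{1/2}$, and put $Y=K^{1/2}(x-\rho)$. Observe $W_t=tY+Z_t$, where $Z$ is an independent standard Brownian motion. This is stochastic localization [10], in the form given in [9].

The law of $x$ given the observations up to time $t$ is
$$\nu_t(x)\propto\nu(x)\exp(\langle W_t,Y\rangle-t|Y|^2/2).$$
It is a model with $Q$ replaced by $Q+tK$. Since $K_{jj}\le2\kappa'$, it is tame for $t\le2\tau$. Lemma 6 for $\nu$, together with (8), gives $\|\mathrm{Cov}_t(Y)\|=O(R^6)$ w.o.p.

Let $s\in\{0,\tau\}$, and let $\Phi(x,W_s)$ be polynomially bounded. For $t\ge s$, the standard localization identity is $\frac d{dt}\mathbb E\mathrm{Var}_t\Phi=-\mathbb E|\mathrm{Cov}_t(Y,\Phi)|^2$. Since $\tau R^6=O(L^{-4})$, Grönwall's inequality gives
$$\mathbb E\mathrm{Var}_s\Phi\le(1+L^{-3})\,\mathbb E\mathrm{Var}_{s+\tau}\Phi+\eta .\tag{9}$$

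**Step 2: local fields concentrate.** Define $u_j$, which does not depend on $x_j$, by
$$\phi_j=\bar\phi_j-\xi_j+u_j,\qquad\xi_j=\sum_{i\ne j}K_{ij}(x_i-\rho_i).$$
Expanding the resolvent in (6) to second order gives $|u_j|\lesssim\delta+Q_{jj}$ whenever $\|\Delta\|\lesssim\sqrt\ell$.

The variable $\xi=\langle v_j,Y\rangle$ differs from $\xi_j$ by at most $K_{jj}$. W.o.p. it is within $s=L\sqrt{K_{jj}/\tau}$ of $\langle v_j,W_\tau\rangle/\tau$. Let $t$ be at least a median of $\xi$, and apply (9) to $\mathbf 1_{\xi>t}$. This gives
$$\tfrac12\mathbb P(\xi>t)\le2\,\mathbb P(t-s<\xi\le t+s)+\eta .$$
Hence $\mathbb P(\xi>t+s)\le\frac45\mathbb P(\xi>t-s)+\eta$. Iterate $R$ times, and argue likewise for $-\xi$. As $\mathbb E\xi=0$, we obtain $|\xi|\lesssim\sqrt{\delta+Q_{jj}}$ w.o.p. This proves (2).

Under $\nu_t$, the conditional log-odds of $x_j$ are $\phi_j+\langle v_j,Z_t\rangle+O(\kappa)$, which is $\bar\phi_j+o(1)$ w.o.p. The conditional variance is therefore at most $2D_j$ w.o.p. So (1) for $\nu_t$ gives
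$$\mathbb E\mathrm{Var}_t\Phi\le4\sum_iD_i\,\mathbb E(\nabla_i\Phi)^2+\eta\qquad(t\le2\tau).\tag{10}$$
Here $\Phi$ may depend on the observations up to time $t$, which are held fixed in $\nabla_i$.

From now on write $W=W_\tau$ and $\nu_W=\nu_\tau$, and denote the means and variances of $\nu_W$ by $\rho_j^W$ and $D_j^W$. Call $j$ *active* if $D_j\ge m^{-20}$. For active $j$, the bound on the log-odds shows that w.o.p. each value of $x_j$ has the same probability, up to a factor $1+o(1)$, under $\nu$, under $\nu_W$, and under $\nu_W$ given the other sites.

**Step 3: posterior means vary slowly.** Let $f=\alpha^\top x$ with $|\alpha|\le\sqrt m$. For a site $j$, let $\nu_W^0,\nu_W^1$ be the laws of the other sites under $\nu_W$, given $x_j=0,1$. Let $f^0(W),f^1(W)$ be the corresponding means of $f-\alpha_jx_j$. Put $\omega=(1+\tau)v_j$, and let $\partial$ be the derivative in $W$ along $\omega$. We write $\|\cdot\|_2$ for the $L^2$ norm over $W$.

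Fix an active $j$. Replacing $W$ by $W+s\omega$ reweights $\nu_W$, $\nu_W^0$ and $\nu_W^1$ by $e^{s\zeta}$, where
$$\zeta=\langle\omega,Y-W/\tau\rangle=-\langle\omega,Z_\tau\rangle/\tau .$$
Unconditionally, $\zeta$ is a centered Gaussian of variance $\lesssim\kappa$. Put $s_0=\kappa^{-1/4}$. Then $\mathbb E(e^{3s_0|\zeta|}-1.1)_+\le\eta$. So w.o.p. the mean of $e^{3s_0|\zeta|}$ is at most $1.2$ under each of the three laws. Call such a $W$ *good*.

The ratio of the density of the observation at $W+s\omega$ to its density at $W$ is $e^{-s^2|\omega|^2/2\tau}\,\mathbb E_We^{s\zeta}$. For good $W$ and real $|s|\le s_0$, this is at least $1/2$. Thus every polynomially bounded $\psi\ge0$ satisfies
$$\mathbb E\psi(W+s\omega)\le2\,\mathbb E\psi(W)+\eta\qquad(|s|\le s_0).\tag{11}$$

For good $W$, the normalizing constants of the reweighted laws have modulus at least $0.8$ on the complex disc $|s|\le3s_0$. Let $\psi$ be built from $f^0,f^1,\rho_j^W,\alpha_j$ by a bounded number of sums, products, derivatives $\partial$ and shifts by $\pm\omega$. Then $s\mapsto\psi(W+s\omega)$ is analytic and polynomially bounded on $|s|\le2s_0$. On $[-s_0,s_0]$ it agrees up to $\eta$ with its Taylor polynomial $P$ of degree $R$.

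The Markov and Nikolskii inequalities for polynomials give
$$P'(0)^2\le O(R^6/s_0^2)\cdot\frac1{2s_0}\int_{-s_0}^{s_0}P(s)^2\,ds .$$
Average over $W$ and use (11). For some $\epsilon_1\lesssim\kappa^{1/4}$ and all $|s|\le1$, we obtain
$$\|\partial\psi\|_2\le\epsilon_1\|\psi\|_2+\eta,\qquad\|\psi(\cdot+s\omega)-\psi\|_2\le2\epsilon_1\|\psi\|_2+\eta .\tag{12}$$
These errors are relative to $\|\psi\|_2$, which will allow us to sum them over $j$.

**Step 4: a linear equation for the covariance.** Define
$$d_j=\alpha_j+f^1-f^0,\qquad c_j=\mathrm{Cov}_W(x_j,f)=D_j^Wd_j,\qquad e_j(W)=f^1(W+\omega)-f^0(W).$$
Under $\nu_W$, the log-odds of $x_j$ equal $-(1+\tau)\xi_j+u_j$ plus a function of $W$. Therefore
$$\nu^1_{W+\omega}\propto e^{u_j}\nu^0_W .\tag{13}$$
So $e_j$ measures only the nonlinear part of the interaction. Put $\mathcal V=\mathbb E\mathrm{Var}_Wf=\mathbb E\,\alpha^\top c$. In Appendix B we prove
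$$\sum_{j\text{ active}}D_j\|e_j\|_2^2\lesssim\kappa\mathcal V+\eta .\tag{14}$$

Let $g=\alpha_j-\partial f^0$. We have two exact identities:
$$d_j(W)=\int_0^1g(W-s\omega)\,ds+e_j(W-\omega),$$
$$(1+\tau)(Kc)_j=\alpha_j-g+\partial(\rho_j^Wd_j).$$
The second follows by differentiating $\mathbb E_Wf=f^0+\rho_j^Wd_j$. Hence the residual
$$r_j:=d_j+(1+\tau)(Kc)_j-\alpha_j$$
equals $d_j-g+\partial(\rho_j^Wd_j)$. For active $j$, (11) and (12) give $\|d_j-g\|_2\le2\epsilon_1\|g\|_2+2\|e_j\|_2+\eta$, and then
$$\|r_j\|_2\le4\epsilon_1\|d_j\|_2+3\|e_j\|_2+\eta .$$

Multiply the definition of $r_j$ by $c_j$, sum over $j$, and take expectations. With $\mathcal A=\sum_j\mathbb E[D_j^Wd_j^2]$, this gives
$$\mathcal A+(1+\tau)\,\mathbb E\,c^\top Kc=\mathcal V+\sum_j\mathbb E\,c_jr_j .$$
By Cauchy–Schwarz and (14), the active sites contribute at most $L^{-4}(\mathcal A+\mathcal V)+\eta$ to the last sum, provided $C_1$ is large. The inactive sites contribute at most $m^{-16}$, since $\mathbb ED_j^W\le D_j$, $|d_j|\le m$ and $|r_j|\le m^2$. Therefore
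$$(1-L^{-4})\mathcal A+\mathbb E\,c^\top Kc\le(1+L^{-4})\mathcal V+m^{-15}.\tag{15}$$

**Step 5: sharpness.** First take $\alpha=K^{1/2}y$ with $|y|=1$. Then $2\mathcal V\le1+\mathbb E\,c^\top Kc$, so (15) and (9) give $\chi(\nu)\le2$.

For general $\alpha$ we have $2\mathcal V\le\mathcal A+\sum_jD_j\alpha_j^2$. Now (15) and (9) give
$$\mathrm{Cov}_\nu\preceq(1+2L^{-3})\operatorname{diag}(D)+m^{-14}I .\tag{16}$$

It remains to remove the additive term. The odds ratio of a pair $(x_i,x_j)$ does not depend on $h_i,h_j$. Choose these two fields so that both marginals are $1/2$. Then (16), applied to the resulting model, shows that the odds ratio lies in $[1/2,2]$. Consequently $|\mathrm{Cov}_\nu(x_i,x_j)|=O(D_iD_j)$ in the original model.

An off-diagonal entry of $\mathrm{Cor}_\nu$ that involves a site with $D_j<m^{-7}$ is therefore $O(m^{-7/2})$. On the remaining sites, (16) bounds $\mathrm{Cor}_\nu$ by $(1+2L^{-3}+m^{-7})I$. Hence $\|\mathrm{Cor}_\nu\|\le1+L^{-2}$. ∎

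## 4 Hardness on Both Sides of the Window

**Theorem 9 (Hardness).** *There is an absolute constant $C'$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples within total variation distance $1/4$ of $P_p(\cdot;A)$ in either of the following regimes.*

*(a) For any fixed $a\in[0,1)$: $\ k/n=\Theta(n^a)$, $\ m=O(k)$, and $p=C'(k/n)^2$ or larger.*

*(b) For any fixed $b\in[0,2]$: $\ k/n\ge\sqrt m$ and $p=\Theta(\log^bm)$. For $b=0$, any fixed $p\ge C'$ is allowed.*

*Proof.* Petrank [21] proved that there are constants $b_0,\epsilon>0$ for which the following problem is NP-hard. We are given a three-dimensional matching instance on $n_0$ elements, each lying in at least one and at most $b_0$ triples. We must distinguish instances with a perfect matching (YES) from those in which every matching covers at most $(1-\epsilon)n_0$ elements (NO).

*Base vectors.* Reductions from exact cover to volume maximization appear in [7], and the reflection below is also used in [23]. For each triple, place the three rows of the orthogonal matrix $I_3-\frac23\mathbf 1\mathbf 1^\top$ on its coordinates, ordered by part. This gives at most $b_0n_0$ unit vectors $y_i\in\mathbb R^{n_0}$. Vectors from distinct intersecting triples have inner product at least $1/9$ in absolute value.

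For a set $U$ of these vectors, put $H_U=\sum_{i\in U}y_iy_i^\top-I$. In a YES instance, some $U$ has $|U|=n_0$ and $H_U=0$. We claim that in a NO instance every $U$ has $\|H_U\|_F^2=\Omega(n_0)$.

Write $|U|=(1+t)n_0$. If $|t|\ge\epsilon/200$, the claim follows from $\operatorname{tr}H_U=tn_0$. Otherwise, note that at least $(\epsilon+t)n_0$ pairs in $U$ come from distinct intersecting triples, because deleting one vector from each such pair leaves vectors from a matching. Hence
$$\|H_U\|_F^2=n_0-|U|+\sum_{i\ne j\in U}\langle y_i,y_j\rangle^2\ge\Big(-t+\frac2{81}(\epsilon+t)\Big)n_0\ge\frac{\epsilon n_0}{100}.$$

*Oversampling.* For an integer $d\ge2$, take the columns $y_i\otimes(e_u-e_v)$, for $1\le u<v\le d$, in $\mathbb R^{n_0}\otimes\mathbf 1^\perp$. Dropping the last coordinate of the second factor makes them rational and multiplies all determinants by the same constant. The dimension is $n=n_0(d-1)$. Put $k_0=n_0\binom d2=nd/2$. There are $m_1\le b_0k_0$ columns.

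For a set $S$ of these columns, of any size, let $X_S$ be the sum of their outer products. Then $\operatorname{tr}X_S=2|S|$ and $X_S\preceq b_0dI$. If $U_{uv}$ is the set of base vectors chosen for the pair $uv$, then
$$X_S-dI=\sum_{u<v}H_{U_{uv}}\otimes(e_u-e_v)(e_u-e_v)^\top .$$
The off-diagonal blocks are $-H_{U_{uv}}$. So $\|X_S-dI\|_F^2=\Omega(k_0)$ in a NO instance.

Since $t-1-\log t\ge(t-1)^2/(2b_0^2)$ on $(0,b_0]$, the *deficit* of $S$ satisfies
$$\mathrm{def}(S):=\frac2d(|S|-k_0)-\log\det\frac{X_S}d\ \ge\ \frac{\|X_S-dI\|_F^2}{2b_0^2d^2}.$$
Thus, for a constant $c>0$, every $S$ in a NO instance has deficit at least $2ck_0/d^2$. A YES instance has a $k_0$-set of deficit zero. Any set of deficit below $ck_0/d^2$ is therefore an efficiently checkable certificate of YES.

*(a)* Take $k=k_0$ and $d=\max\{2,\lceil n_0^{a/(1-a)}\rceil\}$. In a YES instance, a sample fails to be a certificate with probability at most $2^{m_1}e^{-pck_0/d^2}$. This is below $1/10$ once $p\ge C_0d^2$, for a large constant $C_0$. Set $C'=4C_0$.

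*(b)* Let $p\ge C'$ satisfy $p=\Theta(\log^bn_0)$, and take $d=\lfloor\sqrt{p/C_0}\rfloor$. Choose $k\ge2m_1$ and append $z$ zero columns, where $ke^{2p/d}\le z\le2ke^{2p/d}$. The nonzero part $S$ of a sample has probability proportional to
$$e^{-p\,\mathrm{def}(S)}\cdot e^{2p|S|/d}\binom z{k-|S|}.$$
The product of the last two factors changes by at most a factor of $4$ when $|S|$ changes by one. So in a YES instance the failure probability is at most $8^{m_1}e^{-pck_0/d^2}$, which is below $1/10$ for large $C_0$.

Finally, $e^{2p/d}=e^{O(\sqrt p)}=n_0^{O(1)}$. Taking $k$ to be a large power of $n_0$ gives $k/n\ge\sqrt m$ and $\log m=\Theta(\log n_0)$. ∎

## 5 Conclusion

For every input matrix, the randomized Fedorov exchange method reaches equilibrium in polynomial time at exponents from $\mathrm{polylog}(m)$ up to $(k/n)^2/\mathrm{polylog}(m)$. Unless NP = RP, no sampler extends either end of this window by more than polylogarithmic factors. We have not optimized the powers of $\log m$ or the degree of the mixing bound, and the constants from our proof are too large to be practical. It remains open whether the window begins at order $\log^2m$, and whether a logarithmic loss is needed at its upper end.

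## A Matrix Concentration

*Proof of Lemma 6.* We use the symmetrization of Huang and Tropp [13]. Let $x'$ be an independent copy of $x$, and put $H=\Delta(x)-\Delta(x')$. Let $q\in\{R,R+1\}$ be odd, so that $\mathbb EH^q=0$.

We have $\mathbb E\mathrm{Var}_jf\le\mathbb E[x_j(\nabla_jf)^2]$. Applying (1) in both copies to the entries of $H^q$ gives
$$y^{2q}:=\mathbb E\operatorname{tr}H^{2q}\le4\sum_j\mathbb E\,x_j\|H^q-(H-B_j)^q\|_F^2 .$$

For $b_j\neq0$, define $t_j\ge0$ by $t_j^{2q-2}=b_j^\top H^{2q-2}b_j/|b_j|^2$. Jensen's inequality gives $|H^rb_j|\le t_j^r|b_j|$ for $r\le q-1$. So a word of length $q$ in $H$ and $B_j$, with $s\ge1$ letters $B_j$, has Frobenius norm at most $|b_j|^{2s}t_j^{q-s}$. Summing over words,
$$\|H^q-(H-B_j)^q\|_F\le q|b_j|^2(t_j+\ell)^{q-1}.$$

Next, $(t_j+\ell)^{2q-2}\le e^2t_j^{2q-2}+(2q\ell)^{2q-2}$ and $\sum_jx_jB_j\preceq I+\Delta$. Hence
$$y^{2q}\le4e^2q^2\ell\;\mathbb E\Big[(1+\|\Delta\|)\big(\operatorname{tr}H^{2q-2}+n(2q\ell)^{2q-2}\big)\Big].$$
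By Jensen's inequality $\mathbb E\|\Delta\|^{2q}\le y^{2q}$, and $n^{1/q}\le2$. So Hölder's inequality shows that either $y\le4q\ell$ or $y^2\le O(q^2\ell)(1+y)$. In both cases $y=O(q\sqrt\ell)$. Finally, $\mathbb P(\|\Delta\|>ey)\le e^{-2q}$. ∎

## B The Nonlinear Remainder

We prove (14). Write $G=G_z(0)$. The quadratic Taylor term of $-\partial_jV$ is $q_j(\Delta)$, where
$$q_j(H)=p\int b_j^\top GHGHGb_j\,d\gamma .$$
We control this term with a second noisy observation, and the rest with (10).

**Entrywise estimates.** Say that an array $(r_{ij})_{i\ne j}$ has *size* $t$ if
$$|r_{ij}|\lesssim t\ell^2,\qquad\sum_i\rho_i|r_{ij}|\lesssim t\ell,\qquad\sum_j\rho_j|r_{ij}|\lesssim t\ell .$$
For any matrices $J,J'$, the array $(b_i^\top Jb_j)(b_i^\top J'b_j)$ has size $\|J\|\|J'\|$. This follows from Cauchy–Schwarz and $\sum_j\rho_jB_j\preceq I$. Schur's test, applied to an array of size $t$ and to $\langle b_i,b_j\rangle^2$, gives
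$$\sum_i\rho_i\Big(\sum_j|r_{ij}y_j|\Big)^2\lesssim t^2\ell^2\sum_j\frac{y_j^2}{\rho_j},\qquad\Big\|\sum_jy_jB_j\Big\|_F^2\le\ell\sum_j\frac{y_j^2}{\rho_j}.\tag{17}$$

Suppose $\|\Delta\|\lesssim\sqrt\ell$. For $i\ne j$, the determinant formula for a rank-two update gives
$$\nabla_iu_j=p\int\Big[(b_i^\top Gb_j)^2-(1+O(R\ell))\,(b_i^\top G_z(\Delta)b_j)^2\Big]d\gamma .$$
Direct expansion gives
$$\nabla_iq_j(\Delta)=p\int\Big[2(b_i^\top Gb_j)(b_i^\top G\Delta Gb_j)+O(R\ell)\,(b_i^\top Gb_j)^2\Big]d\gamma .$$
Since $\|G_z(\Delta)-G+G\Delta G\|\lesssim\ell$, we conclude that
$$\nabla_iu_j\ \text{ has size }p\sqrt\ell,\qquad\nabla_i(u_j-q_j(\Delta))\ \text{ has size }p\ell .\tag{18}$$
Also $|q_j(\Delta)|\lesssim\delta$ and $|\nabla_jq_j(\Delta)|\lesssim\delta\sqrt\ell$.

**Lemma 10 (Quadratic term).** *Let $y_j=y_j(x_j,W)$ be polynomially bounded, and put $B_y=\sum_jy_jB_j$. Then*
$$\mathbb E\mathrm{Var}_W\Big(\sum_jy_jq_j(\Delta)\Big)\lesssim p\ell\,\mathbb E\|B_y\|_F^2+\delta^2\sum_jD_j\,\mathbb E(\nabla_jy_j)^2+\eta .$$

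*Proof.* Work in the space of symmetric matrices with the Frobenius inner product. Let $\Sigma=\sum_j\rho_jB_j\otimes B_j$, and let $\Pi$ be its spectral projection onto $[1/p,\infty)$. By (7), $\Delta=\mathcal OY$ for a linear map $\mathcal O$ of norm at most $p^{-1/2}$. Define
$$\Xi=\Pi\mathcal O(Z_{2\tau}-Z_\tau)/\tau,\qquad\hat\Delta=\Delta+\Xi=\Pi\mathcal O(W_{2\tau}-W_\tau)/\tau+\Pi^\perp\Delta .$$

The Gaussian matrix $\Xi$ is independent of $(x,W)$, and its covariance is at most $\Pi/(p\tau)\preceq\Sigma/\tau$. Therefore $\mathbb E\Xi^2\preceq\tau^{-1}\sum_j\rho_jB_j^2\preceq(\ell/\tau)I$. The bound $\mathbb P(\|\Xi\|>t)\le2n\exp(-t^2/(2\|\mathbb E\Xi^2\|))$ of [24] now gives $\|\hat\Delta\|\lesssim\sqrt\ell$ w.o.p.

The symmetric bilinear form of $q_y=\sum_jy_jq_j$ satisfies
$$|q_y(H,H')|\lesssim p\|B_y\|_F\,\|H\|\,\|H'\|_F .$$
Let $\hat\Phi=\sum_jy_j(q_j(\hat\Delta)-\mathbb Eq_j(\Xi))$. Given $(x,W)$, its mean is $q_y(\Delta)$. The Gaussian Poincaré inequality gives
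$$\mathbb E(\hat\Phi-q_y(\Delta))^2\lesssim p\ell\,\mathbb E\|B_y\|_F^2+\eta .$$

By (9), it remains to bound $\mathbb E\mathrm{Var}_{2\tau}\hat\Phi$, for which we use (10). With the observations fixed, flipping $x_i$ moves $\hat\Delta$ by $\pm B_i'$, where $B_i'=\Pi^\perp B_i$. So w.o.p.
$$|\nabla_i\hat\Phi|\lesssim|q_y(\hat\Delta,B_i')|+|q_y(B_i')|+\delta|\nabla_iy_i| .$$

The operator $\sum_i\rho_iB_i'\otimes B_i'=\Pi^\perp\Sigma$ is bounded both by $I/p$ and by $\Sigma$. The first bound gives
$$\sum_i\rho_i\,q_y(\hat\Delta,B_i')^2\lesssim p\ell\|B_y\|_F^2 .$$
The second gives $\sum_i\rho_i(B_i')^2\preceq\ell I$. Since $\|B_i'\|_F\le\ell$, it follows that
$$\sum_i\rho_i\,q_y(B_i')^2\lesssim p^2\ell^2\sup_z\sum_i\rho_i\|GB_yGB_i'\|_F^2\lesssim p^2\ell^3\|B_y\|_F^2\le p\ell\|B_y\|_F^2 .$$
As $D_i\le\rho_i$, the lemma follows. ∎

**Fluctuations of $u_j$.** Let $y=y(W)$ be bounded. Lemma 10 with one nonzero coefficient gives $\mathbb E[y^2\mathrm{Var}_Wq_j(\Delta)]\lesssim\delta\ell\,\mathbb Ey^2+\eta$. By (10) and (18), the same bound holds for $u_j-q_j(\Delta)$, even with $\delta^2\ell$ in place of $\delta\ell$. Taking $y$ to be the indicator that $\mathrm{Var}_Wu_j$ is large shows that
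$$\mathrm{Var}_Wu_j\lesssim\delta\ell\quad\text{w.o.p.}$$

Let $j$ be active. Clip $u_j$ to $[-1,1]$, which changes nothing when $\|\Delta\|\lesssim\sqrt\ell$, and put
$$U_j=e^{u_j}\big/\mathbb E_{\nu_W^0}e^{u_j}-1 .$$
By Step 2, the density of $\nu_W^0$ relative to the law of the other sites under $\nu_W$ is $1+o(1)$ w.o.p. Hence, w.o.p.,
$$|U_j|\lesssim\kappa,\qquad\mathbb E_W[(1-x_j)U_j^2]\lesssim(1-\rho_j)\,\delta\ell .\tag{19}$$

W.o.p. the clipping affects only mass $\eta$ under $\nu_W^0$. By (11), the same is true under $\nu^1_{W+\omega}$. So (13) gives, w.o.p.,
$$e_j=\mathrm{Cov}_W\Big(\frac{1-x_j}{1-\rho_j^W}\,U_j,\ f\Big)\pm\eta .$$

**Proof of (14).** Let $\mathcal N$ be the left side of (14). Put $y_j=D_je_j(1-x_j)/(1-\rho_j^W)$ if $j$ is active and $(1-\rho_j^W)/(1-\rho_j)\in[1/2,2]$. Otherwise put $y_j=0$. Then
$$\mathcal N\le\mathbb E\,\mathrm{Cov}_W\Big(\sum_jy_jU_j,\ f\Big)+\eta,\qquad\frac{y_j^2}{\rho_j}\le4\rho_je_j^2(1-x_j),\qquad|\nabla_jy_j|\le2|e_j| .$$
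In particular $\mathbb E\sum_jy_j^2/\rho_j\le8\mathcal N$. By Lemma 10 and (17),
$$\mathbb E\mathrm{Var}_W\Big(\sum_jy_jq_j(\Delta)\Big)\lesssim\delta\mathcal N+\eta .$$

Now apply (10) to $\sum_jy_j(U_j-q_j(\Delta))$. For $i\ne j$ we have, w.o.p.,
$$\nabla_iU_j=(1+U_j)\nabla_iu_j+O(|\nabla_iu_j|^2).$$
So (18) gives $\nabla_i(U_j-q_j(\Delta))=r_{ij}+U_jr'_{ij}$, where $r$ has size $p\ell$ and $r'$ has size $p\sqrt\ell$. By (17) and (19), the contributions to (10) are as follows, up to $\eta$:

- The array $r$ contributes $\lesssim p^2\ell^4\,\mathcal N=\delta^2\mathcal N$.
- The array $r'$ contributes $\lesssim p^2\ell^3\cdot\delta\ell\,\mathcal N=\delta^3\mathcal N$.
- The terms with $i=j$ contribute $\lesssim\kappa^2\mathcal N$.

Altogether, $\mathbb E\mathrm{Var}_W(\sum_jy_jU_j)\lesssim\kappa\mathcal N+\eta$. Cauchy–Schwarz gives $\mathcal N\lesssim\sqrt{\kappa\mathcal N\mathcal V}+\eta$, and hence $\mathcal N\lesssim\kappa\mathcal V+\eta$. ∎
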